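# Properly Learning Arbitrary Gaussian Latent Trees with Vector Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of Gaussian latent trees with vector variables when only a bound $l$ on the rank of the edges is known. The tree is unknown and may be unidentifiable, hidden vectors may be longer than observed ones, and every information distance may be infinite. First, for every fixed $l$, we give a polynomial-time algorithm that returns a latent tree of the *same* rank $l$ whose covariance is within $\varepsilon$ of the truth. It tolerates an inverse-polynomial fraction of arbitrary corruptions in each column of the data. When the condition number is polynomial, the guarantee also holds in total variation. Second, we show that for such condition numbers the algorithm finds every edge that any method can certify from polynomially many samples. Finally, we prove that both restrictions are necessary unless $\mathsf{NP}=\mathsf{RP}$. The running time cannot be polynomial in $l$, and without a bound on the condition number, proper learning in total variation is hard already for $l=13$.

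## 1 Introduction

A latent tree explains the dependence among many observed variables by small hidden variables arranged in a hierarchy. With Gaussian vectors at the nodes, this family includes factor models, linear state-space models and multiscale autoregressive processes. The difficult part of fitting one is to find the tree.

This paper asks whether all such models can be learned efficiently. The known algorithms, including recursive grouping [2], spectral quartet tests [3] and their successors [4], compare pairs or quartets of observed nodes. They need rank conditions on the cross-covariances, and edges that are neither too weak nor too strong. Zhang and Tan [1] made distance-based methods for vector variables robust to arbitrary corruptions. They assume equal dimensions, invertible cross-covariances, bounded degrees and information distances in an interval $[\rho_{\min},\rho_{\max}]$. One singular edge already makes every distance across it infinite.

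Much less is known without such assumptions. Two-state latent trees can be learned in polynomial time [5, 6], whereas singular models on larger alphabets are as hard as noisy parity [7]. Gaussian models, and the related hierarchical matrix and tensor formats, can be fitted when the tree is *given* [8, 9, 10]. If the covariance is known *exactly*, finding the tree is a branch-width problem, solved by Oum and Seymour [11] and recently in fixed-parameter time by Korhonen and Oum [12]. These algorithms need exact ranks, which sampling noise destroys. The topology of a tree tensor network has recently been recovered under a gap assumption [13]. To our knowledge, no polynomial-time proper learner for general Gaussian latent trees was known for any $l\ge2$.

Firstly, we give such a learner for every fixed $l$ (Theorem 2). Its core is a statement about matrices (Theorem 1): if some tree makes all its cut matrices nearly of rank $l$, then a tree with this property can be found, with a larger error but the same rank. The proof replaces the rank by a real-valued submodular function, which prevents errors from accumulating as partial trees are rearranged.

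Secondly, we recover every edge whose identifiability margin exceeds the target accuracy (Theorem 3). For fixed $l$ and polynomial condition number, the sample size is polynomial in the dimension and in the information-theoretic lower bound for that edge.

Finally, we prove impossibility results (Theorem 5). The dependence on the condition number, the superpolynomial dependence on $l$, and some loss in the exponent of the error are all unavoidable.

**Notation.** The set of observed nodes is $V$, with $p=|V|\ge3$. Node $i$ carries a vector $\mathbf x_i$, and $N$ is the total number of observed coordinates. For an $N\times N$ matrix $\mathbf M$ and sets $A,B$ of nodes or coordinates, $\mathbf M[A,B]$ is the corresponding submatrix. The *cut matrix* of $A\subseteq V$ is $\mathbf M_A=\mathbf M[A,A^c]$. The $j$th largest singular value is $\sigma_j$. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The $j$th canonical correlation between $\mathbf x_A$ and $\mathbf x_{A^c}$ is $\rho_j(A)$. Both $\sigma_j$ and $\rho_j$ are zero when $j$ exceeds the dimension. The letter $C$ denotes absolute constants.

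Upper bounds on running time count real arithmetic operations, logarithms and singular value decompositions. Hardness results refer to the usual bit model.

## 2 Preliminaries and problem statement

### 2.1 System model

We draw $n$ independent samples from $\mathcal N(0,\boldsymbol\Sigma)$, in units for which all variances are at most $1$. As in [1], an adversary who sees the whole $n\times N$ data matrix then replaces up to $n_1/2$ entries of each column by arbitrary values.

### 2.2 Latent trees of bounded rank

A *hierarchy* on $X\subseteq V$ is a rooted binary tree with leaf set $X$. Its *clusters* are the sets of leaves below its nodes. The *splits* of a hierarchy on $V$ are the pairs $\{A,A^c\}$ with $A\neq V$ a cluster. They correspond to the edges of the unrooted tree.

**Definition 1.** A *Gaussian latent tree of rank at most $l$* on a hierarchy $\mathbb T$ assigns a centered Gaussian vector $\mathbf y_v$ of any dimension to each node, with $\mathbf y_i=\mathbf x_i$ at the leaves. Every non-root node satisfies
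$$\mathbf y_v=\mathbf B_v\mathbf y_{\mathrm{pa}(v)}+\mathbf n_v,\qquad \operatorname{rank}\mathbf B_v\le l .$$
The root vector and the noises $\mathbf n_v$ are independent Gaussian vectors, possibly degenerate. We write $\mathcal M_l(\mathbb T)$ for the set of resulting observed covariances, and $\mathcal M_l=\bigcup_{\mathbb T}\mathcal M_l(\mathbb T)$.

If $\boldsymbol\Sigma\in\mathcal M_l(\mathbb T)$, then $\operatorname{rank}\boldsymbol\Sigma_A\le l$ for each cluster $A$, because this block factors through one matrix $\mathbf B_v$.

The class contains every Gaussian latent tree whose internal nodes have dimension at most $l$, and hence the class of [1]. To see this, split nodes of high degree into copies and give each observed internal node a leaf copy. A learner for $\mathcal M_l$ is *proper* if it outputs a latent tree of rank at most $l$.

### 2.3 Soft rank

The following function takes the place of the information distance.

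**Definition 2.** For a symmetric matrix $\mathbf M$ and $\nu>0$, the *soft rank* of $A\subseteq V$ is
$$F(A)=\log\det\big(\mathbf I+\nu^{-2}\mathbf M_A\mathbf M_A^\top\big)=\sum_j\log\big(1+\sigma_j(\mathbf M_A)^2/\nu^2\big).$$

**Proposition 1.** For all $A,B\subseteq V$, we have $F(A)=F(A^c)$ and
$$F(A)+F(B)\ge F(A\cap B)+F(A\cup B),\tag{1}$$
$$F(A)+F(B)\ge F(A\setminus B)+F(B\setminus A).\tag{2}$$

Inequality (1) is known for cut capacities of Gaussian relay networks [14]. A short proof is in Appendix B.

## 3 Learning latent trees of bounded rank

### 3.1 Robust estimation of the covariance matrix

We use the polarization estimator of [15] with medians. See [16] for related entrywise estimators under cellwise contamination.

**Proposition 2.** From the corrupted data one can compute a symmetric $\mathbf M$ with entries in $[-1,1]$ such that, with probability at least $1-\beta$,
$$\|\mathbf M-\boldsymbol\Sigma\|_{\max}\le C\Big(\frac{n_1}{n}+\sqrt{\frac{\log(N/\beta)}{n}}\Big).$$

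### 3.2 Describing all cuts of nearly low rank

In Sections 3.2 and 3.3, $\mathbf M$ is any symmetric matrix with entries in $[-1,1]$. Fix $0<\tau\le1/2$ and put
$$\nu=N\tau,\qquad k=2l\log(1/\tau).$$
There may be exponentially many cuts of nearly low rank, but polynomially many directed graphs describe them.

**Definition 3.** A *skeleton* is a pair $\pi=(I,J)$ of coordinate sets with $|I|=|J|\le l$ and $\mathbf M[I,J]$ invertible. Let
$$\mathbf M^\pi=\mathbf M[V,J]\,\mathbf M[I,J]^{-1}\,\mathbf M[I,V],$$
with $\mathbf M^\pi=0$ for the empty skeleton. Draw an arc from node $i$ to node $j\ne i$ if $\|(\mathbf M-\mathbf M^\pi)[i,j]\|_{\max}>\tau$. Let $\mathcal L_\pi$ be the family of subsets of $V$ that no arc leaves.

Each $\mathcal L_\pi$ contains $\emptyset$ and $V$ and is closed under unions. There are at most $(N+1)^{2l}$ skeletons.

**Proposition 3.**

(a) If $\sigma_{l+1}(\mathbf M_A)\le\tau/(l+1)$, then $A\in\mathcal L_\pi$ for some $\pi$.

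(b) Every member $A$ of every $\mathcal L_\pi$ satisfies $F(A)\le k$.

Part (a) is the maximal-volume principle of Goreinov and Tyrtyshnikov [17]. In the noiseless case, descriptions of all small cuts by directed graphs appear in [18, 19].

### 3.3 Soft Rank Grouping algorithm

Call a hierarchy *light* if $F\le k$ on all its clusters, including its leaf set. The empty hierarchy is light. Partial trees built from noisy data may overlap in incompatible ways. The next lemma reconciles them without increasing $k$, using uncrossing arguments in the tradition of [20].

**Lemma 4 (Merge).** Suppose we are given light hierarchies on $X$ and $Y$, and a set $U\subseteq X\cup Y$ with $F(U)\le k$. Then a light hierarchy on a superset of $U$ can be computed in polynomial time.

Soft Rank Grouping (SRG), shown in Algorithm 1, stores one growing member of each family $\mathcal L_\pi$, together with a light hierarchy that covers it. Its closure rule is modeled on the loose tangles of Oum and Seymour [11]. They use families of exact minimum cuts of an integer-valued function. SRG uses the families $\mathcal L_\pi$, which are stable under noise, and builds the tree through Lemma 4.

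**Theorem 1.** Suppose that some hierarchy on $V$ has $\sigma_{l+1}(\mathbf M_A)\le\tau/(l+1)$ for all its clusters $A$. Then SRG returns, in time $N^{O(l)}$, a hierarchy on $V$ all of whose clusters satisfy
$$\sigma_{r+1}(\mathbf M_A)\le N\,\tau^{\,1-l/(r+1)}\qquad\text{for every integer } r\ge l .$$

Theorem 1 needs no spectral gap, and its bound does not depend on the depth of the tree. The case $r=l$ keeps the rank unchanged.

### 3.4 Fitting the parameters

On a given tree, we use a canonical-correlation construction in the spirit of [8].

**Proposition 5.** Let $P$ be a nondegenerate centered Gaussian law and $\mathbb T$ a hierarchy on $V$. Suppose that $\rho_{r+1}(A)\le\xi\le1/2$ for all clusters $A\ne V$. Then one can compute in polynomial time a latent tree on $\mathbb T$ of rank at most $r$, with hidden vectors of dimension at most $2r$, whose observed law $Q$ satisfies $\mathrm{KL}(P\|Q)\le N\xi^2$.

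We can now state the main result.

**Theorem 2.** Let $r\ge l\ge1$ be integers, let $\varepsilon,\beta\in(0,1)$, and put
$$\eta=\frac{1}{(l+1)N}\Big(\frac{\varepsilon}{4N^2}\Big)^{\frac{r+1}{r+1-l}}.$$
Suppose that $\boldsymbol\Sigma\in\mathcal M_l$, or more generally that $\|\boldsymbol\Sigma-\boldsymbol\Sigma^*\|_{\max}\le\eta$ for some $\boldsymbol\Sigma^*\in\mathcal M_l$. Suppose also that
$$n\ge C\eta^{-2}\log(N/\beta)\qquad\text{and}\qquad n_1\le\eta n/C .$$
There is an algorithm, running in time $N^{O(l)}+\mathrm{poly}(n,N)$, that with probability at least $1-\beta$ outputs a Gaussian latent tree of rank at most $r$ whose observed covariance satisfies
$$\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le\varepsilon .$$
Its hidden vectors have dimension at most $2r$.

With $r=l$, Theorem 2 is a proper learner for all of $\mathcal M_l$, with time and sample size $(N/\varepsilon)^{O(l)}$ at constant confidence. With $r=\lceil(1+\alpha)l\rceil$ and $0<\alpha\le1$, the sample size falls to $(N/\varepsilon)^{O(1/\alpha)}$, whatever the value of $l\le N$.

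**Corollary 1.** The output of Theorem 2 is within $\sqrt{N\varepsilon}$ of $\mathcal N(0,\boldsymbol\Sigma)$ in the 2-Wasserstein distance. If $\boldsymbol\Sigma\succeq\kappa^{-1}\mathbf I$ and $\kappa\varepsilon\le1/2$, it is within $\kappa\varepsilon\sqrt N/2$ in total variation.

Thus proper learning in total variation takes time $(N\kappa/\varepsilon)^{O(l)}$. For unit variances, the best $\kappa$ equals the condition number up to a factor $N$.

### 3.5 Recovery of edges

Without further assumptions, some edges cannot be identified. The following quantity measures how far an edge is from being one of them.

**Definition 4.** Let $\boldsymbol\Sigma\in\mathcal M_l(\mathbb T)$. The *margin* of a split $\{A,A^c\}$ of $\mathbb T$ is
$$\gamma(A)=\inf\big\{\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|:\ \boldsymbol\Sigma'\in\mathcal M_l(\mathbb T'),\ \{A,A^c\}\text{ is not a split of }\mathbb T'\big\}.$$

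**Theorem 3.** Let $\boldsymbol\Sigma\in\mathcal M_l(\mathbb T)$, and assume the conditions of Theorem 2 with $r=l$. With probability at least $1-\beta$, the output contains every split of $\mathbb T$ whose margin exceeds $\varepsilon$. If all margins exceed $\varepsilon$, the unrooted tree is recovered exactly.

Keeping the rank equal to $l$ is essential here, since a model of larger rank can fit the data perfectly on a wrong tree.

Under the assumptions of [1], every edge of the original tree has positive margin. Margins can also be constant when every information distance is infinite. Both facts are proved in Appendix D.

### 3.6 Comparison with earlier algorithms

| Work | Variables | What is required | Output |
|---|---|---|---|
| [1, 3, 4] | vectors | rank conditions and bounds on edge strength | the tree |
| [5, 6] | two states | no edge bounds | a proper model |
| [8, 10] | vectors | the tree is given | parameters |
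| [11, 12] | vectors | exact cut ranks | a tree of rank $l$ |
| Theorems 2 and 3 | vectors | a fixed bound $l$ on the rank | a proper model with all edges of margin above $\varepsilon$ |

When the assumptions in the first row hold with good constants, those methods use far fewer samples than ours.

## 4 Impossibility results

We first show that the margin governs every method.

**Theorem 4.** Let $\boldsymbol\Sigma\in\mathcal M_l(\mathbb T)$ with $\boldsymbol\Sigma\succeq\kappa^{-1}\mathbf I$, and consider a split with margin $\gamma<1/(2\kappa)$. Suppose that an estimator based on $n$ clean samples reports this split with probability at least $2/3$ under $\boldsymbol\Sigma$. Suppose that it does so with probability at most $1/3$ under every latent tree of rank at most $l$ that lacks the split. Then
$$n\ge \frac{4}{9N\kappa^2\gamma^2}.$$

For fixed $l$ and $\kappa\le\mathrm{poly}(N)$, an edge that can be certified from polynomially many samples therefore has inverse-polynomial margin. Theorem 3 finds it in polynomial time.

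The remaining obstacles are computational.

**Theorem 5.** Unless $\mathsf{NP}=\mathsf{RP}$, the following hold for randomized algorithms with success probability $2/3$.

(a) Fix $l\ge13$. No algorithm with sample size and running time $\mathrm{poly}(N,1/\varepsilon,\log\kappa)$ properly learns every $\boldsymbol\Sigma\in\mathcal M_l$ with $\boldsymbol\Sigma\succeq\kappa^{-1}\mathbf I$ to total variation $\varepsilon$, even from clean data.

(b) Fix $l\ge13$. No polynomial-time algorithm, given a symmetric rational matrix $\mathbf M$, finds a hierarchy for which $\max_A\sigma_{l+1}(\mathbf M_A)$ is within a factor $2^N$ of its minimum.

(c) No algorithm with running time $\mathrm{poly}(N,l)$ properly learns $\mathcal M_l$ to spectral error $1/4$, even when $\kappa=2$.

Part (a) is a gap between statistics and computation. With unlimited time, $O(N^2/\varepsilon^2)$ samples suffice for every $\kappa$: choose a model that is nearly closest in total variation to the empirical Gaussian. Part (b) shows that the bound in Theorem 1 for $r=l$ cannot be replaced by $\mathrm{poly}(N)\,\tau$.

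## 5 Conclusions and future works

Gaussian latent trees of any fixed rank can be learned properly and robustly in polynomial time, without identifiability assumptions. In spectral norm and Wasserstein distance no further condition is needed. In total variation a polynomial condition number suffices, and some bound on it is necessary.

Several questions remain open. We do not know whether the exponent $1/(l+1)$ in Theorem 1 must decrease with $l$, or whether Theorem 5(a) holds for $l<13$. Our output has edges of rank $l$, but its hidden vectors can have dimension $2l$. Learning the smaller class with hidden dimension $l$ by a member of that same class is also open.

# Supplementary materials

## A Pseudo-code of SRG in Section 3.3

A *record* is a pair $(S,\mathbb H)$ consisting of a set and a hierarchy. We write $\mathrm{Merge}(\mathbb H',\mathbb H'',U)$ for the procedure of Lemma 4.

**Algorithm 1 (SRG).**

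**Input:** matrix $\mathbf M$, rank $l$, threshold $\tau$.

**Output:** a hierarchy on $V$.

1. For each node $i$, create the record with set $\{i\}$ and the one-leaf hierarchy.
2. For each skeleton $\pi$, create an empty record $(S_\pi,\mathbb H_\pi)$.
3. Look for a skeleton $\pi$ and records $(S',\mathbb H')$, $(S'',\mathbb H'')$ such that the largest member $U$ of $\mathcal L_\pi$ inside $S'\cup S''$ is not contained in $S_\pi$. If there are none, go to step 5.
4. Set $\mathbb H\leftarrow\mathrm{Merge}(\mathbb H',\mathbb H'',U)$, then $\mathbb H_\pi\leftarrow\mathrm{Merge}(\mathbb H_\pi,\mathbb H,S_\pi\cup U)$, then $S_\pi\leftarrow S_\pi\cup U$. Return to step 3.
5. Output $\mathbb H_\pi$ for a skeleton with $S_\pi=V$.

The set $U$ in step 3 consists of the nodes of $S'\cup S''$ from which no directed path leaves $S'\cup S''$.

## B Proofs of results in Sections 2.3 and 3.1

**Proof of Proposition 1.** Symmetry follows from $\mathbf M_{A^c}=\mathbf M_A^\top$.

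Let $\mathbf g,\mathbf g'$ be independent standard Gaussian vectors in $\mathbb R^N$, and put $\mathbf y=\nu^{-1}\mathbf M\mathbf g+\mathbf g'$. Then $\mathrm{Cov}(\mathbf g_A)=\mathbf I$ and $\mathrm{Cov}(\mathbf y_A\mid\mathbf g_A)=\mathbf I+\nu^{-2}\mathbf M_A\mathbf M_A^\top$. Hence
$$F(A)=\log\det\mathrm{Cov}\big((\mathbf g_A,\mathbf y_A)\big).$$
The logarithms of the principal minors of a positive definite matrix form a submodular function (Koteljanskii's inequality). This gives (1). Applying (1) to $A$ and $B^c$ and using symmetry gives (2). ∎

**Proof of Proposition 2.** Let $\chi$ be the quantile function of the $\chi^2_1$ law. For coordinates $a,b$, let $\hat v_\pm$ be the empirical median of $(x_a\pm x_b)^2$ divided by $\chi(1/2)$. Let $M_{ab}$ be $(\hat v_+-\hat v_-)/4$, clipped to $[-1,1]$. Put
$$t=\frac{n_1}{n}+\sqrt{\frac{\log(4N^2/\beta)}{2n}}.$$
If $t>1/4$, the claim follows from the clipping.

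Otherwise, note that at most $n_1$ samples of each variable $(x_a\pm x_b)^2$ are corrupted. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with probability at least $1-\beta$ all their empirical distribution functions are within $t$ of the true ones.

Each median then lies between $v_\pm\chi(1/2-t)$ and $v_\pm\chi(1/2+t)$, where $v_\pm=\mathrm{Var}(x_a\pm x_b)\le4$. Since $\chi$ is Lipschitz on $[1/4,3/4]$, we get $|\hat v_\pm-v_\pm|\le Ct$. Finally, $\Sigma_{ab}=(v_+-v_-)/4$. ∎

## C Proofs of results in Sections 3.2 and 3.3

**Proof of Proposition 3.** (a) Among square submatrices $\mathbf M[I,J]$ of $\mathbf M_A$ of order at most $l$, choose one that maximizes $|\det\mathbf M[I,J]|/\tau^{|I|}$. The empty submatrix has value $1$, so $\pi=(I,J)$ is a skeleton.

Consider a coordinate $a$ in $A$ and a coordinate $b$ in $A^c$. The entry $(\mathbf M-\mathbf M^\pi)_{ab}$ vanishes if $a\in I$ or $b\in J$. Otherwise, by the Schur complement formula, it equals $\pm\det\mathbf K/\det\mathbf M[I,J]$, where $\mathbf K=\mathbf M[I\cup\{a\},J\cup\{b\}]$.

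Suppose that this entry exceeds $\tau$ in absolute value. Maximality forces $|I|=l$. Since $\mathbf K$ is a submatrix of $\mathbf M_A$, we have $\sigma_{l+1}(\mathbf K)\le\tau/(l+1)$. Hence $\mathbf K^{-1}$ has an entry of absolute value at least $1/\tau$. By Cramer's rule, $\mathbf K$ has an $l\times l$ minor of absolute value at least
$$|\det\mathbf K|/\tau>|\det\mathbf M[I,J]|.$$
This contradicts maximality, so no arc leaves $A$.

(b) The matrix $\mathbf M_A$ has at most $N^2/4$ entries. It is entrywise within $\tau$ of $\mathbf M^\pi[A,A^c]$, which has rank at most $l$. Thus $\sum_{j>l}\sigma_j(\mathbf M_A)^2\le\nu^2/4$. Also $\sigma_1(\mathbf M_A)\le N/2$. Using $\tau\le1/2$,
$$F(A)\le l\log\Big(1+\frac1{4\tau^2}\Big)+\frac14\le l\log\frac1{2\tau^2}+\frac14\le k.\qquad∎$$

**Proof of Lemma 4.** The *restriction* of a hierarchy to a set $W$ is the hierarchy whose clusters are the nonempty intersections of the old clusters with $W$. A real-valued submodular function can be minimized over all sets between two given sets with polynomially many evaluations [21].

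*Step 1: trim the union.* Choose $W$ minimizing $F$ subject to $U\subseteq W\subseteq X\cup Y$. Then $F(W)\le F(U)\le k$. For any cluster $B$ of either hierarchy, $B\cup W$ is feasible, so (1) gives
$$F(B\cap W)\le F(B)+F(W)-F(B\cup W)\le F(B).$$
Restricting to $W$ therefore gives light hierarchies on $X'=X\cap W$ and $Y'=Y\cap W$, and $X'\cup Y'=W$.

*Step 2: remove the overlap.* Choose $Z$ minimizing $F$ subject to $X'\setminus Y'\subseteq Z\subseteq X'$. For a cluster $B$ of the hierarchy on $X'$, the set $B\cup Z$ is feasible, so $F(B\cap Z)\le F(B)$ as above. For a cluster $B$ of the hierarchy on $Y'$, the set $Z\setminus B$ is feasible, so (2) gives
$$F(B\setminus Z)\le F(B)+F(Z)-F(Z\setminus B)\le F(B).$$

Restriction now yields light hierarchies on the disjoint sets $Z$ and $Y'\setminus Z$, whose union is $W$. Join them under a new root, or keep one if the other is empty. The result is light because $F(W)\le k$. ∎

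**Proof of Theorem 1.** Let $\mathbb T^*$ be the hierarchy in the hypothesis. By Proposition 3, each of its clusters lies in some $\mathcal L_\pi$ and has soft rank at most $k$. In particular, the one-leaf hierarchies are light.

*Invariant.* In every record $(S,\mathbb H)$, the hierarchy is light and its leaf set contains $S$. Moreover, $S_\pi\in\mathcal L_\pi$. This holds initially. In step 4, both $U$ and $S_\pi\cup U$ belong to $\mathcal L_\pi$, so they have soft rank at most $k$. Lemma 4 therefore applies to both calls and preserves the invariant.

*Running time.* Each execution of step 4 strictly enlarges some $S_\pi$. There are at most $p(N+1)^{2l}$ executions, and each search in step 3 takes time $N^{O(l)}$.

*The algorithm reaches $V$.* We claim that at termination every cluster $A$ of $\mathbb T^*$ is contained in the set of some record. This is true for singletons. Otherwise, by induction, the two children of $A$ lie in record sets $S'$ and $S''$. Choose $\pi$ with $A\in\mathcal L_\pi$. The largest member of $\mathcal L_\pi$ inside $S'\cup S''$ contains $A$, and it is contained in $S_\pi$ because the algorithm has stopped. Taking $A=V$ shows that step 5 outputs a light hierarchy on $V$.

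*The error.* For a cluster $A$ of the output,
$$2(r+1)\log\big(\sigma_{r+1}(\mathbf M_A)/\nu\big)\le F(A)\le2l\log(1/\tau).$$
Hence $\sigma_{r+1}(\mathbf M_A)\le\nu\tau^{-l/(r+1)}=N\tau^{1-l/(r+1)}$. ∎

## D Proofs of results in Sections 3.4 and 3.5

**Proof of Proposition 5.** Process the clusters with children before parents. Put $\mathbf y_A=\mathbf x_i$ if $A=\{i\}$, and $\mathbf y_A=(\mathbf h_B,\mathbf h_{B'})$ if $A$ has children $B,B'$. For $A\ne V$, write $\mathbf y_A$ in canonical coordinates relative to $\mathbf x_{A^c}$. Let $\mathbf h_A$ consist of the first $\min(r,\dim\mathbf y_A)$ of these coordinates, and let $\mathbf d_A$ consist of the rest.

Since $\mathbf y_A$ is a linear function of $\mathbf x_A$, its $j$th canonical correlation with $\mathbf x_{A^c}$ is at most $\rho_j(A)$. Distinct canonical pairs are independent, so
$$I(\mathbf d_A;\mathbf h_A,\mathbf x_{A^c})\le-\tfrac12\dim(\mathbf d_A)\log(1-\xi^2)\le\dim(\mathbf d_A)\,\xi^2 .$$

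List the vectors $\mathbf d_A$ in the order of processing, followed by $\mathbf y_V$. This list is an invertible linear image of $\mathbf x$. Every item after $\mathbf d_A$ is a function of $(\mathbf h_A,\mathbf x_{A^c})$.

Let $Q$ be the law of $\mathbf x$ obtained by making the items independent while keeping their marginals. By the chain rule,
$$\mathrm{KL}(P\|Q)=\sum_A I(\mathbf d_A;\text{later items})\le N\xi^2 .$$
Under $Q$, the vector $\mathbf y_A$ is a linear function of $\mathbf h_A$ plus a linear function of the independent noise $\mathbf d_A$. Here $\mathbf h_A$ consists of at most $r$ coordinates of the parent's vector. This is a latent tree of the required form. ∎

**Proof of Theorem 2.** By Proposition 2, $\|\mathbf M-\boldsymbol\Sigma\|_{\max}\le\eta$ with probability at least $1-\beta$. Assume this event. Every cluster of the hierarchy of $\boldsymbol\Sigma^*$ then satisfies
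$$\sigma_{l+1}(\mathbf M_A)\le\|(\mathbf M-\boldsymbol\Sigma^*)_A\|_F\le N\eta .$$
Run SRG with $\tau=(l+1)N\eta$. By Theorem 1, it returns a hierarchy $\hat{\mathbb T}$ whose clusters satisfy $\sigma_{r+1}(\mathbf M_A)\le\varepsilon/(4N)$.

We make these ranks exactly at most $r$ by a truncation as in [9]. For a cluster $A\neq V$, let $\mathbf P_A$ project onto the top $r$ left singular vectors of $\mathbf M_A$. Let $\Pi_A$ act on a symmetric matrix $\mathbf X$ by replacing $\mathbf X_A$ with $\mathbf P_A\mathbf X_A$, and the transposed block accordingly. This is an orthogonal projection for the Frobenius inner product, and
$$\|\mathbf M-\Pi_A\mathbf M\|_F^2\le N\Big(\frac{\varepsilon}{4N}\Big)^2 .$$

Apply all the maps $\Pi_A$ to $\mathbf M$, parents before children, and call the result $\tilde{\mathbf M}$. Just after $\Pi_A$ is applied, the cut matrix of $A$ has rank at most $r$. A later cluster is either inside $A$ or disjoint from it. Its map multiplies that cut matrix on the left or on the right, respectively. Hence $\operatorname{rank}\tilde{\mathbf M}_A\le r$ for all clusters.

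For any $\mathbf X$, orthogonality gives
$$\|\mathbf M-\Pi_A\mathbf X\|_F^2\le\|\mathbf M-\Pi_A\mathbf M\|_F^2+\|\mathbf M-\mathbf X\|_F^2 .$$
There are fewer than $2N$ clusters, so $\|\mathbf M-\tilde{\mathbf M}\|_F\le\sqrt2\,\varepsilon/4$. Also $\|\mathbf M-\boldsymbol\Sigma\|_F\le N\eta\le\varepsilon/8$. Thus $\|\tilde{\mathbf M}-\boldsymbol\Sigma\|<\varepsilon/2$.

The matrix $\hat{\boldsymbol\Sigma}=\tilde{\mathbf M}+(\varepsilon/2)\mathbf I$ is therefore positive definite and within $\varepsilon$ of $\boldsymbol\Sigma$. It has the same cut matrices as $\tilde{\mathbf M}$. Proposition 5 with $\xi=0$ realizes it exactly on $\hat{\mathbb T}$. ∎

**Proof of Corollary 1.** Coupling through one standard Gaussian vector gives
$$W_2^2\le\|\hat{\boldsymbol\Sigma}^{1/2}-\boldsymbol\Sigma^{1/2}\|_F^2\le N\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|.$$

Next, suppose that $\boldsymbol\Sigma\succeq\kappa^{-1}\mathbf I$ and $\|\boldsymbol\Sigma'-\boldsymbol\Sigma\|\le1/(2\kappa)$. The eigenvalues $\lambda_j$ of $\boldsymbol\Sigma^{-1}\boldsymbol\Sigma'$ satisfy $|\lambda_j-1|\le\kappa\|\boldsymbol\Sigma'-\boldsymbol\Sigma\|\le1/2$. Therefore
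$$\mathrm{KL}\big(\mathcal N(0,\boldsymbol\Sigma')\,\|\,\mathcal N(0,\boldsymbol\Sigma)\big)=\tfrac12\sum_j(\lambda_j-1-\log\lambda_j)\le\tfrac12N\kappa^2\|\boldsymbol\Sigma'-\boldsymbol\Sigma\|^2.\tag{3}$$
Pinsker's inequality completes the proof. ∎

**Proof of Theorem 3.** The output satisfies $\hat{\boldsymbol\Sigma}\in\mathcal M_l(\hat{\mathbb T})$ and $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\le\varepsilon$. A split missing from $\hat{\mathbb T}$ therefore has margin at most $\varepsilon$. Both unrooted trees have $2p-3$ splits and are determined by them. ∎

**Margins under the assumptions of [1].** Let $\{A,A^c\}$ come from an edge of the original tree. The splits of a binary tree form a maximal non-crossing family. So a hierarchy lacking this split has a split $\{Z,Z^c\}$ with nodes $a,b\in A$ and $c,d\notin A$ such that $a,c\in Z$ and $b,d\notin Z$.

Whiten all nodes, and let $\mathbf W$ be the cross-covariance of the two branch points of the quartet $ab|cd$. Up to invertible factors,
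$$\boldsymbol\Sigma[\{a,c\},\{b,d\}]=\begin{pmatrix}\mathbf I&\mathbf W\\ \mathbf W^\top&\mathbf I\end{pmatrix}.$$
This matrix has rank above $l$, because $|\det\mathbf W|\le e^{-\rho_{\min}}<1$. Hence $\gamma(A)\ge\min_Z\sigma_{l+1}(\boldsymbol\Sigma_Z)>0$, where $Z$ ranges over the crossing sets.

**Constant margins with infinite distances.** For a multigraph $G$ on $V$, define $\boldsymbol\Sigma(G)$ as follows. Each edge gives each of its ends one standard Gaussian coordinate. These two coordinates have correlation $1/2$, and different edges are independent. The nonzero singular values of $\boldsymbol\Sigma(G)_A$ all equal $1/2$, and there is one for each edge leaving $A$.

Take the edges $\{i,i+1\}$ and $\{i,i+3\}$ on the integers. Identify all $i\le0$ with $0$ and all $i\ge p-1$ with $p-1$, and delete loops. Every node has dimension $4$ and every cross-covariance is singular, so all information distances are infinite.

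The graph is the union of four edge-disjoint increasing paths from $0$ to $p-1$, one of which has unit steps. A cut separating the ends has only four edges exactly when it is a prefix. A set of two or more nodes avoiding both ends has at least six leaving edges. Indeed, it either is not an interval or meets two residue classes modulo $3$. By Proposition 5, the model has rank $4$ on the tree of prefixes. Any other tree has a split with $\sigma_5=1/2$, so all margins are at least $1/2$.

## E Proofs of results in Section 4

**Proof of Theorem 4.** Take $\boldsymbol\Sigma'$ as in Definition 4 with $\|\boldsymbol\Sigma'-\boldsymbol\Sigma\|\le1/(2\kappa)$. The two laws of the sample are at total variation distance at least $1/3$. By (3) and Pinsker's inequality,
$$1/9\le nN\kappa^2\|\boldsymbol\Sigma'-\boldsymbol\Sigma\|^2/4 .$$
Take the infimum over $\boldsymbol\Sigma'$. ∎

### E.1 A combinatorial problem

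Parts (a) and (b) of Theorem 5 share a reduction from 3-SAT. Take a formula with $m$ literal occurrences, three per clause. Number the occurrences, and index the positions inside each clause by $\mathbb Z/3$.

The nodes are $L$, $R$, and two *inner* nodes $a_o,b_o$ for each occurrence $o$. We define five lists $(v_0,\dots,v_{m+1})$, in which later nodes are called *higher*. Each list has some *links*.

- For $i\in\mathbb Z/3$, list $i$ starts with $L$ and ends with $R$. Between them are all the $a_o$, sorted by clause, and within a clause in the position order $i-1,i,i+1$. For each $o$ in position $i$, this list has a link from $a_o$ to $b_o$.
- For each sign, one list starts with $R$ and ends with $L$. Between them are all the $b_o$, sorted by variable, then with that sign first, then by the number of $o$. For each $o$ of that sign, this list has a link from $b_o$ to $a_o$.

Suppose that $A$ separates $L$ from $R$. A link is *paid* if its ends lie on opposite sides and its start is not the highest node of its list on its own side. Let $c(A)$ be the number of paid links.

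A split is *admissible* if one side is a single node, or if it separates $L$ from $R$ and has $c(A)\le1$.

**Lemma 6.** The formula is satisfiable if and only if some hierarchy has only admissible splits.

*Proof.* Given a satisfying assignment, order the nodes as follows.

1. Begin with $L$.
2. Place the pairs $a_o,b_o$ of the false occurrences, in increasing order of clause. If a clause has two false occurrences, at positions $i$ and $i+1$, place position $i$ first.
3. Place the pairs $a_o,b_o$ of the true occurrences, in decreasing order of variable and then of number.
4. End with $R$.

Take the hierarchy whose clusters are the prefixes and the singletons. A prefix separates at most one pair $a_o,b_o$, so it cuts at most two links. If $o$ is false, then $a_o$ is the highest node on its side in the list of its position. If $o$ is true, then $b_o$ is the highest node on its side in the list of its sign. Either way, $c\le1$.

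Conversely, suppose that all splits are admissible. In the unrooted tree, every subtree hanging off the path from $L$ to $R$ is then a single node. The splits along this path are thus the prefixes of a linear order from $L$ to $R$. For each $o$, some prefix separates $a_o$ from $b_o$, and one of the two links of $o$ is unpaid there.

If the link from $a_o$ is unpaid, then $a_o$ lies on the side of $L$, because $R$ is higher. All higher nodes of that list lie on the other side. So $a_o$ precedes $a_{o'}$, where $o'$ has the next position in the same clause. This cannot hold for all three occurrences of a clause.

Hence each clause has an occurrence $o$ whose link from $b_o$ is unpaid. By the same reasoning, $b_o$ follows all higher nodes of that list, including $b_{o'}$ for every occurrence $o'$ of the opposite literal. No two of the selected literals are therefore complementary, and making them true satisfies the formula. ∎

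Fix $l\ge13$ and put $q=l-6$, so that $2q\ge l+1$. Both constructions below are direct sums of $q$ *path blocks* and five *list blocks*.

- A path block has one coordinate at each node.
- A list block has one coordinate at each node of its list, and one for each of its links. A link coordinate belongs to the node at which the link ends.

Every node has dimension at most $q+5<l$, so single-node splits have rank below $l$. Assign the distinct weights $t_v\in\{1/(2m),2/(2m),\dots,1\}$ to the inner nodes, and put $\delta=4^{-N}$. Note that $N\ge14m$.

### E.2 Proof of Theorem 5(a)

**Construction.** Each block uses its own independent standard normal variables $\theta,\zeta_v,z_j,z_j'$.

- In a path block, $L$ receives $\theta$, an inner node $v$ receives $\theta+\zeta_v$, and $R$ receives $\theta+\delta\omega$. Here $\omega=\zeta_R+\sum_vt_v\zeta_v$, with the sum over inner nodes.
- In a list block, $v_j$ receives $\theta+\delta^{j+1}z_j$. The coordinate of a link starting at $v_j$ is $z_j+z_j'$.

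The resulting law $P$ is nondegenerate and has a rational covariance of polynomial bit length. Its condition number is therefore at most $2^{\mathrm{poly}(N)}$. It can be sampled to polynomially many bits in polynomial time. A constant rescaling, which we suppress, makes all variances at most $1/2$.

**Canonical correlations.** We claim that for large $N$,
$$\rho_{l+1}(A)\le N^C\delta\ \text{ for admissible splits},\qquad\rho_{l+1}(A)\ge N^{-2}\ \text{ otherwise}.\tag{4}$$

For a set $S$ of nodes, make the following invertible change of the coordinates of $\mathbf x_S$. In a list block, let $v_h$ be the highest node in $S$. For each other list node $v_j\in S$, subtract the coordinate of $v_h$ and rescale to obtain $z_j-\delta^{h-j}z_h$. In a path block with $L,R\in S$, replace the coordinate of $R$ by $\omega$.

Let $\mathbf x_S^0$ be the vector obtained from these expressions by setting $\delta=0$. This changes each coordinate by at most $N\delta$ in $L^2$. In each block, $\mathbf x^0_S$ is a subvector of $(\theta,(\theta+\zeta_v)_v,\omega)$ or of $(\theta,(z_j)_j,(z_j+z_j')_j)$. From these vectors the underlying normal variables are recovered with coefficients of size at most $N$. Hence $\mathrm{Cov}(\mathbf x_S^0)\succeq N^{-C}\mathbf I$.

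It follows that the orthogonal projections in $L^2$ onto the spans of $\mathbf x_S$ and $\mathbf x_S^0$ differ by at most $N^C\delta$. Canonical correlations are the singular values of a product of two such projections. Up to an error $N^C\delta$, we may therefore compute them from $\mathbf x_A^0$ and $\mathbf x_{A^c}^0$.

Suppose first that $A$ separates $L$ from $R$. In a path block, both spans contain $\theta$, and their remaining directions $\zeta_v$ are independent. In a list block, both spans contain $\theta$. The only other dependence is between $z_j$ and $z_j+z_j'$, once for each paid link. Thus there are exactly
$$q+5+c(A)=l-1+c(A)$$
nonzero canonical correlations, each at least $1/\sqrt2$. This proves (4) in this case.

Suppose next that one side contains two inner nodes $v,w$ and neither $L$ nor $R$. In each path block, the span of the other side contains $\theta$ and $\omega$. Their cross-covariance with $(\theta+\zeta_v,\theta+\zeta_w)$ is $\begin{pmatrix}1&t_v\\1&t_w\end{pmatrix}$, whose least singular value is at least $1/(4m)$. The two pairs have covariance norms at most $2m+1$ and $3$. So each path block gives two canonical correlations of at least $N^{-2}$. Since $2q\ge l+1$, this completes the proof of (4).

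**Reduction.** Run the assumed learner on samples from $P$, with $\varepsilon=N^{-2}/10$ and $\kappa=2^{\mathrm{poly}(N)}$. Accept if all splits of its output are admissible. By Lemma 6, an unsatisfiable formula is never accepted.

Suppose that the formula is satisfiable. By Lemma 6, (4) and Proposition 5, there is a latent tree law $Q$ of rank at most $l$ with $\mathrm{KL}(P\|Q)\le N^C\delta^2$. Its covariance is within a factor $2$ of that of $P$, so $Q$ meets the learner's promise. Polynomially many samples from $P$ and from $Q$ are at total variation distance $o(1)$. So with probability at least $1/2$, the learner returns a law $\hat Q$ of rank at most $l$ with $\mathrm{TV}(P,\hat Q)\le2\varepsilon$.

Assume that a split $\{A,A^c\}$ of this output is not admissible. Consider the span of the top $l+1$ canonical forms of $\mathbf x_A$ under $P$. The cut matrix of $\hat Q$ has rank at most $l$, so this span contains a nonzero form $f$ that is independent of $\mathbf x_{A^c}$ under $\hat Q$.

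By (4), $f$ has correlation at least $N^{-2}$ under $P$ with some linear form $g$ of $\mathbf x_{A^c}$. Therefore
$$P(fg>0)\ge\frac12+\frac{\arcsin N^{-2}}{\pi}>\frac12+2\varepsilon,\qquad\hat Q(fg>0)\le\frac12 ,$$
a contradiction. Satisfiable formulas are thus accepted with probability at least $1/2$, and 3-SAT is in $\mathsf{RP}$. ∎

### E.3 Proof of Theorem 5(b)

Put $s=\delta^{m+1}$. Define a symmetric matrix $\mathbf M$ whose nonzero entries, up to symmetry, are as follows.

- In a path block, $M_{LR}=1$, and $M_{Lv}=st_v$ and $M_{vR}=s$ for inner nodes $v$.
- In a list block, $M_{v_jv_{m+1}}=\delta^{m-j}$ for $0\le j\le m$. The entry between the start of a link and the coordinate of that link is $s$.

Suppose that the split separates $L$ from $R$. In a path block, the cut matrix has an entry $1$ and is entrywise within $s^2\le\delta s$ of a rank-one matrix.

In a list block, take the side of $v_0$ as the rows, and let $v_h$ be its highest list node. Each cut link contributes one entry $s$, and these entries lie in distinct rows and columns. Subtract the rank-one matrix whose row $v_j$ is $\delta^{h-j}$ times row $v_h$. This leaves the entries of the paid links, together with entries of size at most $\delta s$.

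For a lower bound, take row $v_h$, column $v_{m+1}$, and the rows and columns of the paid entries. This submatrix has the form
$$\begin{pmatrix}1&0\\ \mathbf u&\mathbf I\end{pmatrix}\begin{pmatrix}\delta^{m-h}&0\\0&s\mathbf I\end{pmatrix},\qquad\|\mathbf u\|\le1,$$
so its least singular value is at least $s/2$. Altogether, $\mathbf M_A$ has $l-1+c(A)$ singular values of size at least $s/2$, and the others are at most $N\delta s$.

Suppose instead that one side contains two inner nodes $v,w$ and neither $L$ nor $R$. The cut matrix of each path block then contains $s\begin{pmatrix}t_v&1\\t_w&1\end{pmatrix}$. Hence $\sigma_{2q}(\mathbf M_A)\ge s/(4m)\ge s/N$.

Thus $\sigma_{l+1}(\mathbf M_A)\le N\delta s$ for admissible splits, and $\sigma_{l+1}(\mathbf M_A)\ge s/N$ for all others. The ratio $4^N/N^2$ exceeds $2^N$. An approximation within the factor $2^N$ would therefore find an admissible hierarchy whenever one exists, and Lemma 6 would place 3-SAT in $\mathsf{RP}$. ∎

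### E.4 Proof of Theorem 5(c)

Given a graph $G$ and an integer $l$, it is NP-complete to decide whether some hierarchy on the vertices has at most $l$ edges leaving each cluster. This is the carving-width problem [22].

Delete isolated vertices and use the matrix $\boldsymbol\Sigma(G)\succeq\frac12\mathbf I$ from Appendix D. If such a hierarchy exists, then $\boldsymbol\Sigma(G)\in\mathcal M_l$ by Proposition 5. Any $\hat{\boldsymbol\Sigma}\in\mathcal M_l(\hat{\mathbb T})$ within $1/4$ of it forces $\sigma_{l+1}(\boldsymbol\Sigma(G)_A)\le1/4$ on the clusters of $\hat{\mathbb T}$. So at most $l$ edges leave each of them. This condition can be checked directly, and the assumed learner would place carving-width in $\mathsf{RP}$. ∎
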